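\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ka}{\kappa}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
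\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[An Edgeworth expansion for the semicircular law]{An Edgeworth Expansion for the Semicircular Law without Cram\'er's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Wigner matrices whose entries are i.i.d.\ above the diagonal and i.i.d.\ on it, with all moments finite. The off-diagonal entries are real, or complex with $\E x_{12}^2=0$ and a law invariant under conjugation. All entries may be discrete. We prove that the expected spectral distribution function has an expansion to every order in $n^{-1/2}$, uniformly on the real line, in terms of the mean density of the Gaussian ensemble. Consequently, for every fixed $A$, the expected number of eigenvalues in any bulk interval of length at least $n^{-A}$ follows the semicircular law with relative error $O(1/n)$. We compute the term of order $1/n$. In the complex case it oscillates on the scale of the eigenvalue spacing, with an amplitude and a phase that depend on the fourth moment and on the diagonal variance.
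\end{abstract}

\subjclass{Primary 60B20; Secondary 60F05}
\keywords{convergence rate, Wigner matrix, semicircular law, Edgeworth expansion, local limit theorem}
\maketitle

\section{Introduction and the results.}

Let $\bW_n=n^{-1/2}(x_{ij})_{i,j=1}^n$ be a Wigner matrix, that is, a Hermitian matrix for which the $x_{ij}$, $i\le j$, are independent and centered. Write $F^{\bW_n}(x)$ for the proportion of its eigenvalues that do not exceed $x$. Under the conditions below, Wigner's theorem \cite{W} says that $F^{\bW_n}$ tends to the distribution function $F$ with density
\[
f(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}.
\]

The speed of convergence is usually measured by $\Delta_n=\|\E F^{\bW_n}-F\|$ and $\Delta_p=\|F^{\bW_n}-F\|$, where the norm of a function is the supremum norm. Bai \cite{B93} proved $\Delta_n=O(n^{-1/4})$, and the exponent was raised to $1/2$ in \cite{BMT,GT03}. Bai, Hu, Pan and Zhou \cite{BHPZ} obtained $\Delta_p=O_p(n^{-1/2})$ under a sixth moment condition and pointed out that the exact rate was unknown. Since then, rigidity estimates have given $\Delta_p=O_p(n^{-1+\epsilon})$ \cite{EYY}. The sharp order $n^{-1}\log n$ was found for the Gaussian unitary ensemble in \cite{CFLW}, and in the bulk for light-tailed Wigner matrices in \cite{BLZ}. G\"otze and Tikhomirov \cite{GT16} proved the Berry--Esseen bound $\Delta_n=O(n^{-1})$; see also \cite{GNTT}.

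For sums of independent variables, the Berry--Esseen bound is refined by the Edgeworth expansion and the local limit theorem. For Wigner matrices much less is known about these refinements. The correction of order $1/n$ was computed for analytic test functions in \cite{KKP,BY}, and for the mean of a bulk eigenvalue in \cite{LS}. These results do not determine the mean number of eigenvalues in an interval of length $1/n$. On that scale, fixed energy universality \cite{BEYY} gives the semicircular law with relative error $o(1)$. Maltsev and Schlein \cite{MS} obtained relative error $o(1)$ on all smaller scales for complex entries with a smooth density. Expansions of the mean density itself are known for exactly solvable ensembles \cite{KB,GFF,FFG}.

In this paper we prove an Edgeworth expansion to all orders and a local limit theorem with the exact rate. Neither requires smoothness of the entries. Throughout we assume that
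\begin{itemize}
\item the $x_{ij}$, $i<j$, are copies of a fixed variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2=1$;
\item the $x_{ii}$ are copies of a fixed real variable with mean zero and variance $\sigma^2\ge0$;
\item all moments of these two variables are finite;
\item either $\xi$ is real, and we put $\ka=2$, or $\E\xi^2=0$ and $\bar\xi$ has the same law as $\xi$, and we put $\ka=1$.
\end{itemize}
The Gaussian ensemble (GOE for $\ka=2$, GUE for $\ka=1$) is the case of Gaussian entries with $\sigma^2=\ka$. We denote its expected spectral distribution function by $\Phi_n$ and the density of $\Phi_n$ by $g_n$. Our main result is the following.

\begin{theorem}\label{th1}
Under the assumptions above, for every integer $R\ge2$ there are entire functions $b_0,\dots,b_{2\ka}$ of two variables, real for real arguments and independent of $n$, such that
\[
p_n(x)=I(|x|\le3)\sum_{j=0}^{2\ka}b_j(n^{-1/2},x)\,n^{-j}g_n^{(j)}(x)
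\]
satisfies
\[
\sup_{x\in\R}\Big|\E F^{\bW_n}(x)-\int_{-\infty}^xp_n(y)\,dy\Big|=O(n^{-R}).
\]
\end{theorem}

The $b_j$ are obtained from a linear system of ordinary differential equations, whose coefficients are determined by finitely many cumulants of the entries. Expanding them in the first variable gives the expansion in powers of $n^{-1/2}$. To describe the first correction, put $k_2=\sigma^2-\ka$, $k_4=\E|\xi|^4-1-\ka$ and
\[
\alpha(x)=\frac{k_2}2x+\frac{k_4}4(x^3-2x),\qquad \tau(x)=k_2+\frac{k_4}2x^2 .
\]
Let $\nu_n$ be the measure with distribution function $\E F^{\bW_n}$. Thus $n\nu_n(J)$ is the expected number of eigenvalues in $J$.

\begin{theorem}\label{th2}
Under the same assumptions, fix $A,\delta>0$. Uniformly over intervals $J\subset[-2+\delta,2-\delta]$ of length $|J|\ge n^{-A}$,
\[
\nu_n(J)=\int_J\Big(f(x)-\frac{(\alpha f)'(x)+e_n(x)}n\Big)dx+O(n^{-3/2}|J|),
\]
where
\[
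e_n(x)=\begin{cases}
\dfrac1{2\pi\sqrt{4-x^2}},&\ka=2,\\[3mm]
\dfrac{e^{-\tau(x)(4-x^2)/2}}{\pi(4-x^2)}\cos\big(2\pi nF(x)-\alpha(x)\sqrt{4-x^2}\big),&\ka=1.
\end{cases}
\]
\end{theorem}

Since Theorem \ref{th1} includes the spectral edges, it also expresses the exact constant in the rate for $\Delta_n$ through the Gaussian one.

\begin{theorem}\label{th3}
Under the same assumptions, $\|\E F^{\bW_n}-\Phi_n+n^{-1}\alpha f\|=o(1/n)$, and
\[
n\Delta_n=\max\Big\{n\|\Phi_n-F\|,\ \max_{|x|\le2}\Big|\alpha(x)f(x)+\frac{\ka-1}{2\pi}\arcsin\frac x2\Big|\Big\}+o(1).
\]
\end{theorem}

\begin{remark}
The usual Edgeworth expansion fails for sums of lattice variables. By contrast, the theorems above apply to symmetric matrices of random signs. Some lower bound on $|J|$ is needed in Theorem \ref{th2}, because $\nu_n$ is atomic for such matrices. Our results concern the expected distribution, and we do not seek the weakest moment conditions.
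\end{remark}

\begin{remark}
Take $J=[-\epsilon/n,\epsilon/n]$ with $n^{-A}\le\epsilon\le1$. By Theorem \ref{th2}, the least singular value of $(x_{ij})$ is at most $\epsilon n^{-1/2}$ with probability at most $(2/\pi+O(1/n))\epsilon$. For real subgaussian entries, the bound $C\epsilon+e^{-cn}$ for all $\epsilon\ge0$, with an unspecified $C$, was proved in \cite{CJMS}.
\end{remark}

The proof starts from the fact that $g_n$ solves a linear differential equation, of order three for the GUE \cite{HT,GT05} and five for the GOE \cite{Le}. We show that, for every Wigner matrix as above, the expected products of resolvent entries that arise in a cumulant expansion can be expressed through the expected Stieltjes transform and its first $2\ka$ derivatives. This holds to any polynomial accuracy, even slightly below the eigenvalue spacing. The comparison with the Gaussian ensemble then becomes a linear differential system of fixed size. A separate argument shows that $\nu_n$ has no structure on finer polynomial scales.

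Several ideas come from earlier work. Our graph calculus is an algebraic form of the supersymmetric method of physics \cite{MF}. Cumulant expansions go back in this context to \cite{KKP}, and they are iterated along an interpolation in \cite{SX}. Differential equations on the microscopic scale are also derived from loop equations in \cite{BH}. The treatment of the finest scales uses decoupling as in \cite{CTV}, a net argument in the spirit of \cite{V}, and a counting theorem of Tao and Vu \cite{TV}.

Section 2 contains the algebraic identities behind the proof. We prove Theorem \ref{th1} in Section 3, and Theorems \ref{th2} and \ref{th3} in Section 4. Section 5 collects the results quoted from the literature. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. A quantity is called \emph{negligible} if it is $O(n^{-R})$ for every $R$.

\section{The main tool}

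Let $\bH$ be Hermitian, and real if $\ka=2$. For $z=u+iv$ with $v>0$, put
\[
\bG=(\bH-z)^{-1},\qquad L=\ka^{-1}\tr\log(\bH-z).
\]
Both extend holomorphically to complex matrices near $\bH$. Let $D_{ab}$ be the derivative in the direction $\mathbf e_b\mathbf e_a^T$ if $\ka=1$, and in the direction $\mathbf e_a\mathbf e_b^T+\mathbf e_b\mathbf e_a^T$ if $\ka=2$. Then $D_{ab}L=G_{ab}$. If $\Gamma$ is a monomial of degree $e\ge1$ in the commuting operators $D_{ab}$, then $\Gamma L$ is a homogeneous polynomial of degree $e$ in the entries of $\bG$.

We view $\Gamma$ as a graph, in which each factor $D_{ab}$ is an edge with tail $a$ and head $b$. The empty graph is the monomial $1$. If $\ka=2$, then $D_{ab}=D_{ba}$, and each of the two ends of an edge or a loop counts both as a head and as a tail. The degree of a vertex is the number of ends at it. Let $\cH_{ac}\Gamma$ be the sum, over the heads at $a$, of the graphs obtained by moving that head to $c$. Define $\cT_{ac}\Gamma$ in the same way with tails, and extend both operations linearly.

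We write $Z_j=D_{a_1a_2}D_{a_2a_3}\cdots D_{a_ja_1}$ for a cycle on $j$ distinct vertices. \emph{In a product, every factor $Z_j$ is placed on its own new vertices.} For example, $Z_1^2=D_{aa}D_{bb}$ with $a\ne b$. A cycle is \emph{long} if $j\ge2$.

\begin{lemma}\label{l21}
For every graph $\Gamma$ and all indices $a,c$,
\begin{align}
\sum_bH_{ab}D_{bc}\Gamma L+(\cH_{ac}\Gamma)L&=zD_{ac}\Gamma L+\delta_{ac}I(\Gamma=1),\label{left}\\
\sum_bH_{bc}D_{ab}\Gamma L+(\cT_{ca}\Gamma)L&=zD_{ac}\Gamma L+\delta_{ac}I(\Gamma=1).\label{right}
\end{align}
\end{lemma}
\begin{proof}
Apply $\Gamma$ to the $(a,c)$ entry of $\bH\bG=\bG\bH=z\bG+\mathbf I$. Then use the Leibniz rule and $D_{pq}H_{ab}=\delta_{qa}\delta_{pb}+(\ka-1)\delta_{pa}\delta_{qb}$.
\end{proof}

Now let $\bH$ be random, with a law invariant under permutations of the indices, and put $\av\Gamma=\E\,\Gamma L$. This number depends only on the isomorphism class of $\Gamma$. The next lemma is what makes our system of equations finite.

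\begin{lemma}\label{l22}
There are real constants $c_\Lambda$, depending only on $\ka$, such that for every graph $\Gamma$,
\[
\av{Z_1^{2\ka+2}\Gamma}=\sum_\Lambda c_\Lambda\av{\Lambda\Gamma}.
\]
The sum runs over the products of cycles that have $2\ka+2$ edges and contain a long cycle. For $\ka=1$ the identity is
\begin{equation}\label{cay}
\av{Z_1^4\Gamma}=4\av{Z_1Z_3\Gamma}-3\av{Z_2^2\Gamma}.
\end{equation}
\end{lemma}
\begin{proof}
Choose a set $I$ of $\ka+1$ new vertices and let $\Omega=\det(D_{ab})_{a,b\in I}$. By the Schur complement formula, $L$ depends on the block $\bH_{II}$ through $\ka^{-1}\log\det\bX$, where $\bX$ is a translate of $\bH_{II}$ and is symmetric if $\ka=2$. In Lemma \ref{l53} the scalar factor vanishes at $y=0$ and at $y=-1$. Differentiating at $y=0$ shows that $\Omega L$ is a constant multiple of $(\det\bX)^{-1}$. Taking $y=-1$ then gives $\Omega^2L=0$.

By Lemma \ref{l21}, if a combination $P$ of nonempty graphs annihilates $L$, then so do $\cH_{ac}P$ and $\cT_{ac}P$. For every $a\in I$ take a new vertex $a'$, and apply all the operations $\cH_{aa'}\cT_{aa'}$ to $\Omega^2$. In each monomial of $\Omega^2$, every vertex occurs twice as a first index and twice as a second index. Hence the result is a combination of products of cycles with $2\ka+2$ edges. A product of loops arises only from $\prod_{a\in I}D_{aa}^2$, and it has a positive coefficient. Multiply by $\Gamma$, apply the result to $L$ and take expectations.

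If $\ka=1$, then $\Omega^2=D_{11}^2D_{22}^2-2D_{11}D_{22}D_{12}D_{21}+D_{12}^2D_{21}^2$. Up to a common factor, its three terms become
\[
(Z_1^2+Z_2)^2,\qquad -2(Z_1^2Z_2+2Z_1Z_3+Z_4),\qquad 2Z_2^2+2Z_4 .
\]
Their sum gives \eqref{cay}.
\end{proof}

\section{The proof of Theorem \ref{th1}.}

Let $s_n$, $s_n^0$ and $s$ be the Stieltjes transforms of $F^{\bW_n}$, $\Phi_n$ and $F$, so that $s_n(z)=n^{-1}\tr(\bW_n-z)^{-1}$. Write
\[
h=n^{-1/2},\qquad \cD_c=\{z:|z|\le10,\ v\ge n^{-1-c}\},\qquad \hat\nu_n(T)=\int e^{-iTx}\nu_n(dx).
\]
We first reduce the theorem to two lemmas.

\begin{lemma}\label{l31}
For every integer $R\ge2$ there are $c\in(0,0.04]$ and entire functions $a,b_0,\dots,b_{2\ka}$, real for real arguments, such that
\[
r_n(z):=\E s_n(z)-a(h,z)-\sum_{j=0}^{2\ka}b_j(h,z)n^{-j}\partial_z^js_n^0(z)=O(n^{-R})
\]
uniformly on $\cD_c$. If $\ka=1$, they can be chosen so that
\begin{equation}\label{symbol}
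\sum_{j=0}^2b_j(0,z)\omega^j=\exp\big(\tfrac12\tau(z)\omega^2-\alpha(z)\omega\big)\quad\text{whenever }\omega^2=z^2-4 .
\end{equation}
\end{lemma}

\begin{lemma}\label{l32}
For fixed $c\in(0,0.04]$ and $A\ge3$, $\hat\nu_n(T)$ is negligible uniformly for $n^{1+c}\le T\le n^A$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th1}]
We have $\E s_n(z)=i\int_0^\infty e^{iTz}\hat\nu_n(T)\,dT$. The trace of the Gaussian ensemble is $N(0,\ka)$ and is independent of the traceless part. So the Fourier transform of $g_n$ is bounded by $e^{-\ka T^2/(2n^2)}$, and
\begin{equation}\label{gder}
|\partial_z^js_n^0(z)|\le C_jn^{j+1}\qquad(v\ge0).
\end{equation}
Take $c$ from Lemma \ref{l31} and put $v_0=n^{-R-2}$. Lemma \ref{l32}, applied with $c/2$ and $A=R+3$, gives $|\partial_z^j\E s_n|\le C_jn^{(1+c/2)(j+1)}$ for $v\ge v_0$. Hence $|r_n^{(l)}(z)|\le C_ln^{2+(1+c/2)l}$ for $|z|\le10$ and $v\ge v_0$. Taking the $l$th difference with step $in^{-1-c}$, we get for $|u|\le4$
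\[
|r_n(u+iv_0)|\le2^l\max_{1\le j\le l}|r_n(u+iv_0+ijn^{-1-c})|+C_ln^{2-cl/2}.
\]
For a large fixed $l$ this is $O(n^{-R})$. By \eqref{gder}, the Gaussian terms in $r_n$ change by $O(n^2v_0)$ when $u+iv_0$ is replaced by $u$. Taking imaginary parts gives
\[
\pi^{-1}\Im\E s_n(u+iv_0)=p_n(u)+O(n^{-R}),\qquad|u|\le3 .
\]
It also shows that the left side is $O(n)$ for $|u|\le4$. Therefore $\nu_n(J)\le Cnv_0$ for every interval $J\subset[-4,4]$ of length $v_0$. For $J=[-3,x]$ with $|x|\le3$, it follows that
\begin{align*}
\Big|\nu_n(J)-\frac1\pi\int_J\Im\E s_n(u+iv_0)du\Big|
&\le\int\min\Big(1,\frac{v_0}{\operatorname{dist}(y,\partial J)}\Big)\nu_n(dy)\\
&\le Cnv_0\log n .
\end{align*}
The mass of $\nu_n$ outside $[-3,3]$ is negligible by Lemma \ref{l51}, so the theorem follows.
\end{proof}

\subsection{A preliminary lemma}

Let $\bW_n^0$ be an independent Gaussian ensemble, and apply Section 2 to
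\[
\bH=t\bW_n+\sqrt{1-t^2}\,\bW_n^0,\qquad0\le t\le1 .
\]
Its law is permutation invariant, because $\xi$ and $\bar\xi$ have the same law. For the same reason, the joint cumulants of $\xi$ and $\bar\xi$ are real. All estimates below are uniform in $t$ and in $z\in\cD_{0.45}$.

Fix $\epsilon\in(0,0.01]$ and put $\Psi=n^\epsilon\max\{1,(nv)^{-1}\}\le n^{0.46}$. By Lemma \ref{l51}, $\max|G_{ab}|\le\Psi$ and $\max|H_{ab}|\le n^{-0.49}$ outside an event of negligible probability. On the exceptional event we use $\|\bG\|\le n^2$. Thus a graph with $e\ge1$ edges satisfies
\begin{equation}\label{apriori}
|\av\Gamma|\le C_\Gamma\Psi^e .
\end{equation}
By the resolvent identity, $\max|G_{ab}|$ stays below $2\Psi$ when one pair of entries is changed by $O(n^{-0.49})$. We may therefore apply Lemma \ref{l52} to any entry and any fixed polynomial of degree $e$ in the $G_{ab}$. The remainder is $O(h^{M+2}\Psi^{e+M+1})$, which is smaller than any given power of $n$ if $M$ is large. In particular,
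\[
\E\sum_bH_{ab}D_{bc}\Gamma L=\sum_b\sum_{r=1}^Mh^{r+1}\av{\pi_r^{ab}D_{bc}\Gamma}+O(n^{-R}).
\]
Here $\pi_r^{ab}$ is a homogeneous polynomial of degree $r$ in $D_{ab},D_{ba}$. Its coefficients are real polynomials in $t$ and depend on $a,b$ only through whether $a=b$. For $a\ne b$ we have $\pi_1^{ab}=D_{ab}$.

Let $V$ consist of $a$, $c$ and the vertices of $\Gamma$, and let $*$ be a vertex outside $V$. The terms with $b\notin V$ are all equal, so
\begin{equation}\label{cum}
\begin{split}
\E\sum_bH_{ab}D_{bc}\Gamma L={}&(1-|V|h^2)\Big(\av{D_{a*}D_{*c}\Gamma}+\sum_{r=2}^Mh^{r-1}\av{\pi_r^{a*}D_{*c}\Gamma}\Big)\\
&+h^2\sum_{b\in V}\sum_{r=1}^Mh^{r-1}\av{\pi_r^{ab}D_{bc}\Gamma}+O(n^{-R}).
\end{split}
\end{equation}
The first sum in \eqref{right} has an expansion of the same form, with the same leading term.

Let $\cS$ be the set of finite linear combinations of $1$ and of the $\av\Gamma$ with $\Gamma\neq1$, with coefficients in $\R[h,t,z]$ that do not otherwise depend on $n$. For a function $Y$ of $(n,t,z)$, write $Y\in\cN_l$ if for every $R$ there is $S\in\cS$ with $Y=h^lS+O(n^{-R})$. Write $Y\equiv Y'$ if $Y-Y'\in\cN_1$.

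Put $m_j=n^{-j}\partial_z^j\,\E\,n^{-1}\tr\bG$. Since $\sum_aD_{aa}$ acts on functions of $\bH-z$ as $-\ka\partial_z$,
\begin{equation}\label{mj}
(-\ka)^jm_j=n^{-j-1}\sum_{a_0,\dots,a_j}\av{D_{a_0a_0}\cdots D_{a_ja_j}}\equiv\av{Z_1^{j+1}}.
\end{equation}

A \emph{splitting} of a graph is a choice, at every vertex, of a partition of the ends into pairs, each consisting of a head and a tail. Giving every pair its own vertex turns the graph into a product of cycles.

\begin{lemma}\label{l33}
\begin{enumerate}
\item[(i)] For $\Gamma\ne1$ we have $\av\Gamma\equiv\sum_\Lambda\av\Lambda$, where $\Lambda$ runs over the splittings of $\Gamma$. If $\Gamma$ has a vertex of odd degree, then $\av\Gamma\in\cN_2$.
\item[(ii)] For every graph $\Gamma$ and $j\ge3$,
\[
\av{Z_2\Gamma}\equiv z\av{Z_1\Gamma}+I(\Gamma=1),\qquad\av{Z_j\Gamma}\equiv z\av{Z_{j-1}\Gamma}-\av{Z_{j-2}\Gamma}.
\]
\item[(iii)] For every $Y\in\cN_0$ and every integer $R\ge1$ there are $c>0$ and $P,P_j\in\R[h,t,z]$ such that
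\[
Y=P+\sum_{j=0}^{2\ka}P_jm_j+O(n^{-R})\quad\text{on }\cD_c.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Subtracting \eqref{right} from \eqref{left} and using \eqref{cum} gives
\begin{equation}\label{ward}
\av{\cH_{ac}\Gamma'}\equiv\av{\cT_{ca}\Gamma'}
\end{equation}
for every graph $\Gamma'$. Suppose that $\Gamma$ has a head at $c$, and obtain $\Gamma'$ by moving this head to a new vertex $a$. Then $\cH_{ac}\Gamma'=\Gamma$, while $\cT_{ca}\Gamma'$ is the sum over all ways to pair this head with one of the remaining tails at $c$. If there is no such tail, then $\av\Gamma\equiv0$. The same holds, symmetrically, if a vertex has tails but no head. Iteration gives the first assertion. In particular, graphs with a vertex of odd degree give elements of $\cN_1$.

In \eqref{cum}, the only term with exactly one factor $h$ is $h\av{\pi_2^{a*}D_{*c}\Gamma}$. There the vertex $*$ has degree three, so this term lies in $\cN_2$. Hence \eqref{ward} holds modulo $\cN_2$. Repeating the argument gives the second assertion.

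(ii) Combine \eqref{left} and \eqref{cum}. For $Z_2$, take $a=c$ to be a new vertex. For $Z_j$ with $j\ge3$, first multiply $\Gamma$ by a path of $j-2$ edges from $c$ to $a$ on new vertices.

(iii) By (ii) and \eqref{mj}, if $\Lambda$ is a product of $r$ cycles, then $\av\Lambda$ is equivalent under $\equiv$ to a combination of $1$ and $m_{r-1}$ with polynomial coefficients. The products $\Lambda$ in Lemma \ref{l22} have fewer than $2\ka+2$ cycles. So for $j>2\ka$, that lemma shows that $m_j$ is equivalent to a combination of $1,m_0,\dots,m_{j-1}$. Together with (i), this shows that every element of $\cS$ is equivalent to a combination of $1,m_0,\dots,m_{2\ka}$.

Apply this fact $2R+1$ times. We obtain the required formula with an extra term $h^{2R+1}S$, where $S$ is a fixed element of $\cS$. By \eqref{apriori}, $S=O(n^{1/2})$ on $\cD_c$ if $c$ and $\epsilon$ are small enough.
\end{proof}

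When $\ka=1$, the identity \eqref{cay} with $\Gamma=1$ and $\Gamma=Z_1$ gives in particular
\begin{equation}\label{hz}
m_3\equiv(z^2-4)m_1,\qquad m_4\equiv(z^2-4)m_2 .
\end{equation}

\subsection{The proof of Lemma \ref{l31}}

Differentiate $\av\Gamma$ with respect to $t<1$. Apply Lemma \ref{l52} to the entries of $\bW_n$, and Gaussian integration by parts to those of $\bW_n^0$. The off-diagonal terms of order two cancel. Up to $O(n^{-R})$, we find
\[
\partial_t\av\Gamma=\sum_{r=3}^M\frac{t^{r-1}h^r}{(r-1)!}\sum_{a<b}\av{\varpi_r^{ab}\Gamma}
+\sum_{r=2}^M\frac{t^{r-1}h^rd_r}{(r-1)!\,\ka^r}\sum_a\av{D_{aa}^r\Gamma}.
\]
Here $d_2=k_2$, and $d_r$ is the $r$th cumulant of $x_{11}$ for $r\ge3$. The polynomial $\varpi_r^{ab}$ is the formal $r$th cumulant of $\xi D_{ab}$ if $\ka=2$, and of $\xi D_{ba}+\bar\xi D_{ab}$ if $\ka=1$.

Group the terms according to whether $a$ and $b$ are vertices of $\Gamma$. Only three groups lack a factor $h$, and in each of them all summation indices are new vertices.

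The first is the off-diagonal group with $r=3$. Its weight is of order $h^{-1}$, but its graphs have vertices of degree three. By Lemma \ref{l33}(i) it lies in $\cN_1$.

The second is the diagonal group with $r=2$. The splittings of $D_{aa}^2$ give $Z_1^2+\ka Z_2$.

The third is the off-diagonal group with $r=4$, whose weight has leading term $t^3/12$. If $\ka=2$, then $\varpi_4^{ab}=k_4D_{ab}^4$, and the splittings of $D_{ab}^4$ give $3Z_2^2+6Z_4$. If $\ka=1$, the only term of $\varpi_4^{ab}$ that admits a splitting is $6k_4D_{ab}^2D_{ba}^2$, and the splittings of $D_{ab}^2D_{ba}^2$ give $2Z_2^2+2Z_4$.

In both cases, for every $\Gamma$ including $\Gamma=1$, we obtain
\begin{equation}\label{flow}
\ka^2\partial_t\av\Gamma\equiv tk_2\av{(Z_1^2+\ka Z_2)\Gamma}+t^3k_4\av{(Z_2^2+\ka Z_4)\Gamma}.
\end{equation}
Differentiate the exact identity in \eqref{mj}, and use \eqref{flow} and Lemma \ref{l33}(ii). This gives
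\begin{equation}\label{flowm}
\partial_tm_j\equiv(tk_2+t^3k_4z^2)m_{j+2}-\big(tk_2z+t^3k_4(z^3-2z)\big)m_{j+1}.
\end{equation}
Put $\mathbf m=(1,m_0,\dots,m_{2\ka})^T$. By Lemma \ref{l33}(iii), there are $c>0$ and a matrix $\mathbf A$ with entries in $\R[h,t,z]$ such that
\[
\partial_t\mathbf m=\mathbf A(h,t,z)\mathbf m+O(n^{-R})\quad\text{on }\cD_c .
\]
The matrix $\mathbf A$ is bounded on this set. Duhamel's formula gives
\[
\mathbf m|_{t=1}=\mathbf U(h,z)\,\mathbf m|_{t=0}+O(n^{-R}),
\]
where $\mathbf U$ is the fundamental matrix from time $0$ to time $1$. It is entire in $(h,z)$ and real for real arguments. The row of $\mathbf U$ corresponding to $m_0$ supplies $a,b_0,\dots,b_{2\ka}$.

If $\ka=1$, we choose $\mathbf A(0,t,z)$ to be the matrix given by \eqref{flowm} and \eqref{hz}, and apply Lemma \ref{l33}(iii) only to the terms that carry a factor $h$. For $\omega^2=z^2-4$, the system with $h=0$ has the solution
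\[
(0,1,\omega,\omega^2)^T\exp\int_0^t\Big[(yk_2+y^3k_4z^2)\omega^2-\big(yk_2z+y^3k_4(z^3-2z)\big)\omega\Big]dy .
\]
Its value at $t=1$ gives \eqref{symbol}. \qed

\subsection{The proof of Lemma \ref{l32} for $T\le n^{1.45}$}

For the rest of this section, $t=1$. The Fourier transform of $\pi^{-1}\Im\E s_n(\cdot+iv)$ is $e^{-v|T|}\hat\nu_n(T)$. Hence, for $j\ge1$ and $n^{-A}\le v\le1/T$,
\begin{equation}\label{four}
|\hat\nu_n(T)|\le C_jT^{-j}\Big(1+\sup_{|u|\le4}|\partial_z^j\E s_n(u+iv)|\Big).
\end{equation}
Here the integral over $|u|>4$ is bounded because $\P(\|\bW_n\|>3)$ is negligible.

Let $n^{1+c}\le T\le n^{1.45}$. Take $v=1/T$ and $\epsilon=c/12$, so that $\Psi=n^{c/12}T/n$. Put $\gamma=\max(\Psi^{-1},h\Psi)$. Then $h\le\gamma\le n^{-c}$.

We claim that if a graph $\Gamma$ has $e\ge1$ edges, and at least $l$ of its connected components are long cycles, then
\begin{equation}\label{gain}
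|\av\Gamma|\le C_\Gamma\Psi^e\gamma^l .
\end{equation}
For $l\le0$ this follows from \eqref{apriori}. For $l\ge1$ we use induction. Apply \eqref{left} and \eqref{cum} to one of the long cycles, as in the proof of Lemma \ref{l33}(ii). Up to an arbitrarily small power of $n$, this expresses $(1-|V|h^2)\av\Gamma$ by terms of three kinds.
\begin{itemize}
\item Terms in which the cycle is shortened. They have at most $e-1$ edges and at least $l-1$ long cycles. A constant term can occur only if $l=1$.
\item Terms with a factor $h^{r-1}$, $r\ge2$. They have $e+r-1$ edges and at least $l-1$ long cycles.
\item Terms with a factor $h^2h^{r-1}$, $r\ge1$. They have $e+r-1$ edges and at least $l-2$ long cycles.
\end{itemize}
Since $\Psi^{-1}\le\gamma$, $h\Psi\le\gamma$ and $h^2\le\gamma^2$, each term is $O(\Psi^e\gamma^l)$. This proves \eqref{gain}.

Suppose that a graph has $p$ components equal to $Z_1$. We can apply Lemma \ref{l22} to it $\lfloor p/6\rfloor$ times, and each application creates a long cycle. So \eqref{gain} holds for it with $l=\lfloor p/6\rfloor$. In the sum \eqref{mj}, the terms with $j+1-r$ distinct indices have total weight $O(n^{-r})$ and at least $j+1-2r$ such components. Therefore
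\[
|m_j|\le C_j\Psi^{j+1}\gamma^{j/6-1}\le C_jn(\Psi n^{-c/6})^j .
\]
Thus $|\partial_z^j\E s_n|\le C_jn(Tn^{-c/12})^j$, and \eqref{four} gives $|\hat\nu_n(T)|\le C_jn^{1-cj/12}$ for every $j$. \qed

\subsection{The proof of Lemma \ref{l32} for $T\ge n^{1.45}$}

The cumulant expansion is of no use beyond $T=n^{3/2}$, and we turn to an arithmetic argument. We may assume that $A$ is an integer. Fix $k\ge1$, and let
\[
v=n^{-A},\qquad \ell=n^{-0.6},\qquad|u|\le2+\ell,\qquad\theta=(\log n)^{-2},\qquad B=2A+1.
\]
Let $\bH'$ be $\bW_n$ with its first $k$ rows and columns removed, and let
\[
\bK=(\bH'-u)\big((\bH'-u)^2+v^2\big)^{-1}
\]
be the Hermitian part of $(\bH'-z)^{-1}$. Vectors have dimension $n-k$, and they are real if $\ka=2$. In this subsection $c$ denotes small positive constants.

Let $\zeta$ be the difference of two independent copies of $\xi$. For a scalar $w$, put
\[
|w|_*=\big(\E\sin^2(\tfrac12\Re\,\bar\zeta w)\big)^{1/2}.
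\]
This function is even and subadditive, and $|\E e^{i\Re\bar\xi w}|=(1-2|w|_*^2)^{1/2}\le e^{-|w|_*^2}$.

\begin{lemma}\label{l34}
Let $\by$ be a deterministic vector and $U$ a deterministic set of at most $4\theta n$ indices. Let $\cE(U,\by)$ be the event that $\|\bH'\|\le3$ and that some vector $\bq$ satisfies
\[
n^{0.01}\le\|\bq\|\le n^B,\qquad\sum_{a\notin U}|q_a|_*^2\le4\log^2n,\qquad\|(\bH'-u)\bq-\by\|\le5 .
\]
Then $\P(\cE(U,\by))\le e^{-cn}$ for large $n$, uniformly in $U$, $\by$ and $u$.
\end{lemma}
\begin{proof}
We first round $\bq$ to a lattice. Take $2/\ka$ independent copies $\zeta_i$ of $\zeta$. With positive probability they lie in a fixed compact set of real bases of $\R$ (if $\ka=2$) or of $\C$ (if $\ka=1$). In the complex case this uses $\E\xi^2=0$. So for each $\bq$ as above, some basis in this set satisfies
\[
\sum_i\sum_{a\notin U}\sin^2(\tfrac12\Re\,\bar\zeta_iq_a)\le C\log^2n .
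\]
This remains true when the $\zeta_i$ are rounded with precision $n^{-B}$. After this rounding, $\cL=\{w:\Re\,\bar\zeta_iw\in2\pi\mathbb Z\text{ for all }i\}$ is one of $n^C$ deterministic lattices. Each of them has separation at least $c$ and covering radius at most $C$.

Round $q_a$ to $\cL$ for $a\notin U$, and to $n^{-1}\cL$ for $a\in U$. The resulting vector $\bp$ satisfies $\|\bp-\bq\|\le C\log n$. Hence $n^{0.01}/2\le\|\bp\|\le2n^B$ and
\begin{equation}\label{small}
\|(\bH'-u)\bp-\by\|\le C\log n .
\end{equation}
It suffices to fix $\cL$ and sum the probability of \eqref{small} over all such $\bp$. There are $n^{C|U|}=e^{o(n)}$ choices for the coordinates in $U$.

Put $I_0=U$, and divide the other indices into $36B$ blocks $I_1,I_2,\dots$ of nearly equal size. Let $Y_a=\sqrt n((\bH'-u)\bp-\by)_a$. Given a block $I$, condition on all entries except the $x_{ab}$ with $a\notin I$, $b\in I$, and their conjugates. Then the $Y_a$, $a\notin I$, are independent, and each is a translate of $\sum_{b\in I}x_{ab}p_b$.

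Suppose first that $\bp$ has at most $\theta n$ nonzero coordinates outside $U$. There are $e^{o(n)}$ such vectors. Choose a block $I$ with $\|\bp_I\|\ge cn^{0.01}$. By the Paley--Zygmund inequality, each $|Y_a|$, $a\notin I$, exceeds $\|\bp_I\|/2$ with conditional probability at least $c$. By Chernoff's bound, \eqref{small} has probability at most $e^{-cn}$.

For the remaining vectors put $\varrho(\bp)=\min_{i\ge1}Q(\bp_{I_i},1)$, where $Q$ is the concentration function of Lemma \ref{l54}. Chebyshev's inequality and the pigeonhole principle give $\varrho(\bp)\ge n^{-3B}$. Some block $I_i$, $i\ge1$, contains $c\theta n$ coordinates of modulus at least $c$. So the Kolmogorov--Rogozin inequality, applied to real parts, gives $\varrho(\bp)\le C(\theta n)^{-1/2}$.

Divide this range into $O(\log n)$ classes $\varrho\le\varrho(\bp)<2\varrho$. In one class, every block $I_i$, $i\ge1$, has concentration at least $\varrho$. A disc of radius $2$ contains at most $C$ points of $\cL$, and $\varrho^{-1}n^{-1/3}\ge1$. Lemma \ref{l54}, applied to each block, therefore shows that the class has at most $C^n(\varrho^{-1}n^{-1/3})^n$ elements.

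Now use a block $I$ at which the minimum is attained. Covering the plane by unit discs shows that the conditional mean of $\exp(-|Y_a|^2/\log^2n)$ is at most $C\varrho\log^2n$. There are at least $n-n/(18B)$ indices $a\notin I$. By Markov's inequality, \eqref{small} has probability at most $C^n(C\varrho\log^2n)^{n-n/(18B)}$. Thus the class contributes at most
\[
(C\log^2n)^nn^{-n/3}\varrho^{-n/(18B)}\le(C\log^2n)^nn^{-n/6}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l35}
Let $\bb$ be independent of $\bH'$, with independent coordinates distributed as $\xi$. For $n^{0.42}\le y\le2n/v$, put
\[
\chi=\sup_{\mathbf a}\big|\E_{\bb}\exp\big(iyn^{-1}\bb^*\bK\bb+i\Re\,\mathbf a^*\bb\big)\big| .
\]
Then $\E\chi$ is negligible, uniformly in $y$ and $u$.
\end{lemma}
\begin{proof}
For a set $U$ of indices, put $w_a=\zeta_aI(a\in U)$, where the $\zeta_a$ are independent copies of $\zeta$. Put $\bq(\bw)=2yn^{-1}\bK\bw$. Apply the Cauchy--Schwarz inequality in the coordinates of $\bb$ outside $U$, expand the square, and then integrate over these coordinates. This gives
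\[
\chi^2\le\E_{\bw}\exp\Big(-\sum_{a\notin U}|q_a(\bw)|_*^2\Big).
\]
We average this bound over a random $U$ that contains each index independently with probability $\theta$. Call $(U,\bw)$ \emph{resonant} if
\[
|U|\le2\theta n,\qquad\max_a|w_a|\le n^{0.01},\qquad\sum_{a\notin U}|q_a(\bw)|_*^2\le\log^2n .
\]
Let $P$ be the probability of resonance given $\bH'$. The first two conditions fail with negligible probability, so $\chi^2$ is at most $P$ plus a negligible quantity.

Let $\Pi_0$ and $\Pi_1$ be the spectral projections of $\bH'$ for the sets $\{|x-u|\le1/n\}$ and $\{\ell\le|x-u|\le3\ell\}$. The second set has semicircular measure at least $c\ell^{3/2}$. By Lemma \ref{l51} and interlacing, we may restrict ourselves to the event
\begin{equation}\label{good}
\|\bH'\|\le3,\qquad\operatorname{rank}\Pi_0\le n^{0.01},\qquad\operatorname{rank}\Pi_1\ge cn^{0.1}.
\end{equation}

Divide the ball of radius $n$ in the range of $\Pi_0$ into at most $\exp(n^{0.02})$ cells of diameter at most $v$. Take two independent samples $(U,\bw)$ and $(U',\bw')$, and put $\tilde\bw=\bw-\bw'$. By the Cauchy--Schwarz inequality, the following event has probability at least $P^2\exp(-n^{0.02})$: both samples are resonant, and $\Pi_0\bw$ and $\Pi_0\bw'$ lie in the same cell.

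On this event $\bq=\bq(\tilde\bw)$ satisfies $\|\bq\|\le n^B$ and $\sum_{a\notin U\cup U'}|q_a|_*^2\le4\log^2n$. Since $\mathbf I-(\bH'-u)\bK=v^2((\bH'-u)^2+v^2)^{-1}$, it also satisfies
\[
\|(\bH'-u)\bq-2yn^{-1}\tilde\bw\|\le\frac4v\big(\|\Pi_0\tilde\bw\|+n^2v^2\|\tilde\bw\|\big)\le5 .
\]
For a lower bound on $\|\bq\|$, we use
\[
\|\bq\|\ge\frac{2y}{n}\cdot\frac1{4\ell}\|\Pi_1\tilde\bw\|\ge n^{0.01}\|\Pi_1\tilde\bw\| .
\]
Replace by zero the coordinates of $\bw$ and $\bw'$ whose modulus exceeds $n^{0.01}$. This does not alter resonant samples. The coordinates of $\tilde\bw$ are then independent, symmetric and bounded by $2n^{0.01}$, and $\E_{\bw,\bw'}\|\Pi_1\tilde\bw\|^2\ge c\theta n^{0.1}$. By Talagrand's concentration inequality for convex Lipschitz functions, $\|\Pi_1\tilde\bw\|\le1$ has probability at most $\exp(-n^{0.03})$.

Thus, on the event \eqref{good},
\[
P^2e^{-n^{0.02}}\le e^{-n^{0.03}}+\P\big(|U\cup U'|\le4\theta n,\ \cE(U\cup U',2yn^{-1}\tilde\bw)\,\big|\,\bH'\big).
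\]
The two samples are independent of $\bH'$. By Fubini's theorem and Lemma \ref{l34}, the last term has mean at most $e^{-cn}$. Hence $\E P^2$ is negligible, and so is $\E\chi$.
\end{proof}

\begin{lemma}\label{l36}
For $v=n^{-A}$ and $|u|\le2+\ell$, the expectation of any product of $r$ entries of $\bG=(\bW_n-z)^{-1}$ has modulus at most $C_rn^{0.44r}$.
\end{lemma}
\begin{proof}
By permutation invariance, we may assume that all indices lie in $I=\{1,\dots,k\}$, where $k=2r$. Put $\bB=(x_{ab})_{a>k,\,b\le k}$. Then $\bG_{II}=-\bM^{-1}$, where
\[
\bM=z-(\bW_n)_{II}+n^{-1}\bB^*(\bH'-z)^{-1}\bB .
\]
We have $(\bM-\bM^*)/(2i)\ge v$, and $\E\|\bM\|^j\le n^{C_j}$ for every $j$.

Let $\Xi$ be a positive semidefinite $k\times k$ matrix with $n^{0.43}\le\tr\Xi\le2n/v$. We first show that $\E e^{i\tr\Xi\bM}$ is negligible. As a function of $\bB$, the exponential is the product of three factors: a constant of modulus at most one, the phase $\exp(in^{-1}\tr\Xi\bB^*\bK\bB)$, and $e^{-q(\bB)}$, where $q$ is a nonnegative real quadratic form. The last factor is a Gaussian characteristic function, so it is an average of linear phases. Choose $a$ with $\Xi_{aa}\ge n^{0.42}$ and condition on all columns of $\bB$ except the $a$th. Lemma \ref{l35} with $y=\Xi_{aa}$ now gives the assertion.

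Next we show that, for every fixed polynomial $P$,
\begin{equation}\label{poly}
\E\,P(\bM)e^{i\tr\Xi\bM}\ \text{ is negligible, uniformly for }\ n^{0.43}\le\tr\Xi\le n/v .
\end{equation}
Indeed, $P(\bM)$ is a combination of products of factors $w=\tr\Xi_0\bM$ with fixed $\Xi_0\ge0$. Since $\Im w\ge0$, such a factor differs from $(e^{i\eta w}-1)/(i\eta)$ by at most $\eta|w|^2$. Make this replacement with $\eta=n^{-R-C}$, where $C$ is large. The error is $O(n^{-R})$, and the remaining terms are negligible by the previous paragraph.

By Cramer's rule, the product in the lemma equals $\varphi(\bM)=P(\bM)(\det\bM)^{-r}$ for a polynomial $P$. The complex Gaussian integral gives
\[
(\det\bM)^{-r}=(i\pi)^{-kr}\int_{\C^{k\times r}}e^{i\tr\bV\bV^*\bM}\,d\bV .
\]
Put $\delta=n^{-0.44}$ and $|\bV|^2=\tr\bV\bV^*$. Then $\Sigma=\sum_{j=0}^l(-1)^j\binom lj\varphi(\bM+ij\delta)$ equals
\[
(i\pi)^{-kr}\int e^{i\tr\bV\bV^*\bM}\sum_{j=0}^l(-1)^j\binom ljP(\bM+ij\delta)e^{-j\delta|\bV|^2}\,d\bV .
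\]
The inner sum is an $l$th difference with step $\delta$. For $|\bV|^2\le n^{0.43}$, it is therefore bounded by $C_ln^{-0.01l}(1+\|\bM\|)^{\deg P}$. So this region contributes $O(1)$ to $\E\Sigma$ if $l$ is large enough. The region $n^{0.43}\le|\bV|^2\le n/v$ has polynomial volume, and its contribution is negligible by \eqref{poly}. The remaining region is negligible because $|e^{i\tr\bV\bV^*\bM}|\le e^{-v|\bV|^2}$.

Thus $\E\Sigma=O(1)$. For $j\ge1$ we have $|\varphi(\bM+ij\delta)|\le\|(\bM+ij\delta)^{-1}\|^r\le\delta^{-r}$. Hence $|\E\varphi(\bM)|\le C\delta^{-r}$.
\end{proof}

We can now finish the proof of Lemma \ref{l32}. Since $\partial_z^js_n=j!\,n^{-1}\tr\bG^{j+1}$, Lemma \ref{l36} gives
\[
|\partial_z^j\E s_n(u+in^{-A})|\le C_jn^{1+1.44j}\qquad(|u|\le2+\ell).
\]
The same bound holds for $|u|>2+\ell$, because there $\|\bG\|\le2/\ell$ outside an event of negligible probability, by Lemma \ref{l51}. So \eqref{four} gives $|\hat\nu_n(T)|\le C_jn^{1-0.01j}$ for $n^{1.45}\le T\le n^A$ and every $j$. \qed

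\section{The proofs of Theorems \ref{th2} and \ref{th3}.}

We first identify the non-oscillating part of the correction by keeping $z$ fixed.

\begin{lemma}\label{l41}
The functions in Lemma \ref{l31} satisfy $b_0(h,x)=1+h^2\beta(x)+O(h^3)$ on $[-3,3]$, where $\beta$ is entire and
\[
\beta(x)f(x)+b_1(0,x)f'(x)=-(\alpha f)'(x),\qquad|x|<2 .
\]
\end{lemma}
\begin{proof}
Let $z$ range over a compact subset of $\{|z|<10,\ v>0\}$. There every element of $\cS$ is bounded, and $m_0\to s$ and $m_1\to0$ uniformly in $t$. Lemma \ref{l33}(ii) and the equation $s^2+zs+1=0$ give
\[
\av{Z_1^2}\to0,\qquad\av{Z_2^2}\to0,\qquad\av{Z_2}\to-s^2,\qquad\av{Z_4}\to-s^4 .
\]
By \eqref{flow} with $\Gamma=1$, we get $\ka\,\partial_t\E L\to-tk_2s^2-t^3k_4s^4$. Integrate in $t$, and differentiate in $z$ using $\ka\partial_zL=-\tr\bG$. This yields
\[
n(\E s_n-s_n^0)\to w',\qquad w=\tfrac12k_2s^2+\tfrac14k_4s^4 .
\]
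Comparing with Lemma \ref{l31}, we obtain
\[
a(h,z)+(b_0(h,z)-1)s_n^0(z)+h^2b_1(0,z)s'(z)=h^2w'(z)+o(h^2).
\]
If $\phi_1,\phi_2$ are entire, real on $\R$, and $\phi_1+\phi_2s=0$, then both vanish. To see this, take imaginary parts on $(-2,2)$. Since $s_n^0\to s$, it follows successively that the coefficients of $h^0$ and $h^1$ in $a$ and $b_0-1$ vanish. Denote their coefficients of $h^2$ by $a_2$ and $\beta$. Then
\[
a_2+\beta s+b_1(0,\cdot)s'=w'.
\]
At $x=2\cos\vartheta$ we have $s(x+i0)=-e^{-i\vartheta}$, so $\Im s=\pi f$ and $\Im w=-\pi\alpha f$. Taking imaginary parts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Apply Theorem \ref{th1} with $R\ge A+2$. It then suffices to expand $p_n$ on $[-2+\delta,2-\delta]$.

The remainder in Lemma \ref{l55}(i) is $O(n^{-2})$, and by \eqref{gder} its $l$th derivative is $O(n^{l+1})$. By the Landau--Kolmogorov inequality, its $j$th derivative is $O(n^{j-2+3j/l})$. Taking $l$ large, we see that it contributes $O(n^{-3/2})$ to $p_n$.

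By Lemma \ref{l41}, the non-oscillating terms of $g_n$ contribute
\[
f(x)-\frac1n\Big((\alpha f)'(x)+\frac{\ka-1}{2\pi\sqrt{4-x^2}}\Big)+O(n^{-3/2}).
\]
If $\ka=1$, put $\omega=2\pi if(x)=i\sqrt{4-x^2}$. The oscillating term contributes
\[
-\frac1{\pi n(4-x^2)}\Re\Big(e^{2\pi inF(x)}\sum_{j=0}^2b_j(0,x)\omega^j\Big)+O(n^{-3/2}).
\]
Formula \eqref{symbol} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Apply Theorem \ref{th1} with $R=2$. It suffices to consider $|x|\le3$. In $\int_{-3}^xp_n$, integrate each term with $j\ge1$ by parts once. By Lemma \ref{l55}(ii), the terms with $j\ge2$ are $o(1/n)$, and in the term with $j=1$ we may replace $g_n$ by $f$. Since $f$ is absolutely continuous, Lemma \ref{l41} gives, uniformly in $x$,
\[
n\big(\E F^{\bW_n}(x)-\Phi_n(x)\big)\to\int_{-3}^x\big(\beta f+b_1(0,\cdot)f'\big)=-\alpha(x)f(x).
\]

Next, $\Phi_n(0)=F(0)$ by symmetry. So Lemma \ref{l55}(i) gives $n(\Phi_n-F)(x)\to-\frac{\ka-1}{2\pi}\arcsin\frac x2$ uniformly on $|x|\le2-\delta$. Let $M_1$ be the maximum over $|x|\le2$ in the theorem, let $M_0=(\ka-1)/4$, and let $E_n=\sup_{|x|\ge2-\delta}n|\Phi_n(x)-F(x)|$. Since $\alpha f=O(\sqrt\delta)$ for $|x|\ge2-\delta$, we have
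\[
n\Delta_n=\max(E_n,M_1),\qquad n\|\Phi_n-F\|=\max(E_n,M_0),
\]
both up to an error $O(\sqrt\delta)+o(1)$. Evaluation at $x=2$ shows that $M_0\le M_1$. Letting $\delta\to0$ gives the second assertion.
\end{proof}

\section{Basic lemmas}

Here are the known results used above.

\begin{lemma}[Local law and rigidity \cite{EYY,EKYY,BK}]\label{l51}
Let $\bH=n^{-1/2}(x_{ij})$ be a Wigner matrix with off-diagonal variances one and $\E|x_{ij}|^p\le C_p$ for all $p$. For every $\epsilon>0$, outside an event of negligible probability,
\begin{gather*}
\|F^{\bH}-F\|\le n^{-1+\epsilon},\qquad\|\bH\|\le2+n^{-2/3+\epsilon},\\
\max_{a,b}|G_{ab}(z)|\le n^\epsilon\max\{1,(nv)^{-1}\}\quad\text{for all }|z|\le10,\ v>0 .
\end{gather*}
The probability bounds depend only on $\epsilon$ and the $C_p$.
\end{lemma}

The last bound is usually stated for $v\ge n^{-1+\epsilon}$. It extends to all $v>0$ because $v\max_{a,b}|G_{ab}(u+iv)|$ is nondecreasing in $v$; see \cite[Section 10]{BK}.

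\begin{lemma}[Cumulant expansion; see \cite{KKP}]\label{l52}
Let $Y$ be a random vector in $\R$ or $\R^2$ with all moments finite and joint cumulants $c_\mu$. Let $\varphi$ be smooth, with $\varphi$ and its derivatives bounded. Then
\[
\E Y_i\varphi(Y)=\sum_{|\mu|\le M}\frac{c_{\mu+\mathbf e_i}}{\mu!}\E\,\partial^\mu\varphi(Y)+\mathcal R,
\]
where $|\mathcal R|\le C_M\E\big[(|Y|^{M+2}+\E|Y|^{M+2})\sup_{|y|\le|Y|}|\nabla^{M+1}\varphi(y)|\big]$.
\end{lemma}

This form follows from Taylor's formula, since $\mathcal R=0$ for polynomials of degree at most $M$.

\begin{lemma}[Cayley identities; see \cite{CSS}]\label{l53}
For a general $k\times k$ matrix $\bX$ of variables,
\[
\det\big(\partial/\partial X_{ab}\big)(\det\bX)^y=y(y+1)\cdots(y+k-1)(\det\bX)^{y-1}.
\]
For a symmetric $k\times k$ matrix of variables,
\[
\det\big(\tfrac{1+\delta_{ab}}2\,\partial/\partial X_{ab}\big)(\det\bX)^y=y(y+\tfrac12)\cdots(y+\tfrac{k-1}2)(\det\bX)^{y-1}.
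\]
\end{lemma}

\begin{lemma}[Theorem 3.2 of \cite{TV}]\label{l54}
Let $\xi_1,\xi_2,\dots$ be independent copies of a complex variable with finite nonzero variance. For $\bp\in\C^N$, put $Q(\bp,r)=\sup_w\P(|\sum_ip_i\xi_i-w|\le r)$. Fix $B_0>0$. For large $N$ and $r,\varrho\ge N^{-B_0}$, the unit vectors with $Q(\bp,r)\ge\varrho$ can be covered by $\varrho^{-N}N^{-N/3}+e^{o(N)}$ balls of radius $r$ in the maximum norm.
\end{lemma}

We use the following consequence, obtained by treating the vectors with $j\le\|\bp\|<j+1$ with $r=1/j$. The vectors with $\|\bp\|\le N^{B_0}$ and $Q(\bp,1)\ge\varrho$ can be covered by $(N^{B_0}+1)(\varrho^{-N}N^{-N/3}+e^{o(N)})$ balls of radius $2$ in the maximum norm.

\begin{lemma}[Gaussian mean densities]\label{l55}
\begin{enumerate}
\item[(i)] Uniformly on compact subsets of $(-2,2)$,
\[
g_n(x)=f(x)-\frac1n\Big(\frac{\ka-1}{2\pi\sqrt{4-x^2}}+(2-\ka)\frac{\cos(2\pi nF(x))}{\pi(4-x^2)}\Big)+O(n^{-2}).
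\]
\item[(ii)] $\|g_n-f\|\to0$, and $\|g_n^{(j)}\|=o(n^j)$ for every $j\ge1$.
\end{enumerate}
\end{lemma}

Both parts follow from the exact formulas in \cite{M} and the Plancherel--Rotach asymptotics. Part (i) is worked out in \cite{KB,GFF,FFG}. For (ii), let $\psi_k$ be the orthonormal Hermite functions for the weight $e^{-nx^2/2}$. The uniform bound on Hermite functions and the ladder relations give $\|\psi_k^{(j)}\|=O(n^{j+1/4})$ for $k\le n$. For the GUE, $g_n=n^{-1}\sum_{k<n}\psi_k^2$ tends uniformly to $f$, and $g_n'=-\psi_n\psi_{n-1}$. For the GOE one adds
\[
\psi_{n-1}(x)\Big(\frac14\int\operatorname{sgn}(x-y)\psi_n(y)\,dy+\frac{I(n\text{ odd})}{n\int\psi_{n-1}}\Big),
\]
where the factor in parentheses is uniformly $O(n^{-1/2})$.

\end{document}
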